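# Projection Particle Filtering with Time-Uniform Error Bounds for Detectable Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we study the projection particle filter of Azimi-Sadjadi and Krishnaprasad, with its parameter estimate confined to a compact convex set. Their error bound can grow exponentially in time. We assume fourth moment bounds, and that the true conditional distribution stays within $\epsilon$ of the exponential family in expected weighted total variation. Under a detectability condition, we prove that the expected error at every time $n$ is at most $C(\rho^n\delta+\epsilon+h^2+N^{-1/2})$, with $\rho<1$. Here $\delta$ is the initial error, $h$ is the step of a second order integration scheme, and $N$ is the number of particles. No mixing, ergodicity or conjugacy of the likelihood is required. For a time invariant system the condition fails only if some combination of the sufficient statistics is preserved by the dynamics and hidden from the observations. If in addition the family is exact, the condition is necessary and sufficient for the bound.

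## 1 Introduction

The optimal filter for a nonlinear system is a recursion on probability measures, and it can rarely be computed. One remedy is to confine the recursion to an exponential family, as in the projection filter of Brigo, Hanzon and Le Gland [1]. Azimi-Sadjadi and Krishnaprasad [2] combined this idea with simulation. Their *projection particle filter* moves $N$ particles through the dynamics, fits a member of the family by maximum likelihood, and applies Bayes' rule to the fitted density. The Gaussian particle filter [3] is a close relative.

The main result of [2], Theorem 4, assumes that the true conditional density stays within $\epsilon$ of a compact exponential family. After $n$ observations it gives an error of order

$$\alpha^n\delta+\sum_{i=0}^{n-1}\alpha^i\left(\epsilon+h^2+N^{-1/2}\right),\tag{1}$$

where $\alpha$ is a product of Lipschitz constants and may exceed one. Later work under a hypothesis of this kind also concerns finite horizons. This includes the analysis of the Gaussian projected filter by Carrillo, Hoffmann, Stuart and Vaes [4], who leave the infinite horizon open, and that of the ensemble Kalman filter in [4][5].

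Time-uniform bounds are known under a different hypothesis, namely that each step *of the approximate filter* commits a small error. Boyen and Koller [6], Le Gland and Oudjane [7], and Cohen and Fausti [8] obtain such bounds for mixing signals. Del Moral and Gerber [9] replace mixing by confinement conditions on the likelihood, and bound the global error by $C\Delta\log(1+1/\Delta)$, where $\Delta$ is the largest local error. These results do not remove the growth in (1). Closeness of the *true* filter to the family bounds the local error only by a multiple of $\epsilon$ plus a multiple of the current global error. For ordinary particle methods, which have no projection step, the time-uniform rate $N^{-1/2}$ is proved under Lyapunov conditions in [10].

In Theorem 1 we replace (1) by

$$C\left(\rho^n\delta+\epsilon+h^2+N^{-1/2}\right),\qquad \rho<1,$$

with no logarithmic loss. As in [2], the parameter set is compact and errors are averaged over the observations. We constrain the estimate to that set and impose fourth moment bounds. We measure $\epsilon$ in expected weighted total variation, which is stronger than the formulation in [2], but we drop the assumption of [2] that the likelihood is nearly conjugate. The new hypothesis is a detectability condition. It asks that over some fixed window every combination of the sufficient statistics be partly observed or partly erased by noise, by a fixed amount that may be arbitrarily small.

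In Theorem 2 we show that a time invariant system is detectable unless it has a *hidden invariant*, and that with a hidden invariant no estimator can overcome an unknown initial distribution. For exact families this characterizes the time-uniform bound. Theorem 3 shows that, for an exact family and an interior trajectory, a hidden invariant makes the Monte Carlo error accumulate even from the correct initial condition.

The proof draws on several known ideas. Relative entropy between two filters decreases on average when the observations follow its first argument [6][11]. The maximum likelihood projection obeys a Pythagorean inequality [12], but that inequality needs the true filter as the *second* argument. We reconcile the two by using $1-e^{-D}$, the function of relative entropy that appears in the Bretagnolle–Huber inequality [13]. We also use a principle familiar from products of projections [14]: a projection that loses little length moves its argument little. For notions of detectability for the optimal filter itself, see van Handel [15].

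Section 2 sets up the filtering problem and Section 3 describes the algorithm. Section 4 proves the error bound, and Section 5 treats necessity. In Section 6 we verify detectability for several classes of systems.

## 2 Nonlinear Filtering, Setup and Notation

The state $X_n$ takes values in a standard Borel space. At time $n$ an observation $Y_n$ is drawn with density $\Psi_n(y|X_n)>0$ with respect to a $\sigma$-finite measure $dy$, on a space that may depend on $n$. Then $X_{n+1}$ is drawn from a Markov kernel $K_n(X_n,\cdot)$. The main example is the system of [2],

$$d\mathbf x_t=\mathbf f_t(\mathbf x_t)dt+G_t(\mathbf x_t)d\mathbf w_t,\qquad X_n=\mathbf x_{n\tau},\qquad Y_n=\mathbf h_n(X_n)+\mathbf v_n,\tag{2}$$

with nondegenerate Gaussian noise $\mathbf v_n$.

We allow $\Psi_n$ to depend on $Y_{<n}=(Y_0,\dots,Y_{n-1})$, and $K_n$ to depend on $Y_{<n+1}$. This dependence is suppressed, and all assumptions on $\Psi_n$ and $K_n$ are required uniformly in the past observations. The system is *time invariant* if $\Psi_n$ and $K_n$ depend neither on $n$ nor on these observations.

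Given $Y_{<n}$, let $P_{n,\mu}$ and $E_{n,\mu}$ denote the law and expectation for the system restarted with $X_n\sim\mu$. Let $\Phi_{n,m}(\mu)$ be the resulting conditional distribution of $X_m$ given $Y_n,\dots,Y_{m-1}$. Thus $\Phi_{n,n}$ is the identity, and

$$\mu^y(dx)\propto\Psi_n(y|x)\mu(dx),\qquad \Phi_{n,n+1}(\mu)=\mu^{Y_n}K_n .$$

The true predictor is $\pi_n=\Phi_{0,n}(\pi_0)$, and the true filter is $\pi_n^{Y_n}$. Since $\Psi_n>0$, all laws of a finite block of observations have the same null sets.

For a signed measure we write $\|\mu\|_\varphi=\int\varphi\,d|\mu|$ and $\|\mu\|=\int d|\mu|$. Relative entropy is denoted by $D(\cdot\|\cdot)$. The unweighted part of the following fact is standard; see [16].

**Fact 1** *For probability measures $\mu,\mu'$ and $\Phi=\Phi_{n,m}$,*

$$E_{n,\mu}\|\Phi(\mu)-\Phi(\mu')\|\le2\|\mu-\mu'\|.$$

*The same holds for the map $\mu\mapsto\mu^{Y_n}$. If $w\ge1$ and $E_{n,\delta_x}w(X_m)\le M'w(x)$ for all $x$, then*

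$$E_{n,\mu}\left[\|\Phi(\mu)-\Phi(\mu')\|_w\,1_{\{\Phi(\mu')(w)\le R\}}\right]\le(M'+R)\|\mu-\mu'\|_w .$$

*Proof:* Let $Q^y(x,dx')dy$ be the joint law of the observation block and $X_m$, given $X_n=x$. Let $a(y)$ and $a'(y)$ be the masses of $\mu Q^y$ and $\mu'Q^y$. Then

$$a\,(\Phi(\mu)-\Phi(\mu'))=(\mu-\mu')Q^y+(a'-a)\Phi(\mu').\tag{3}$$

Take norms, integrate in $y$, and use $\int|a-a'|dy\le\|\mu-\mu'\|$. For the Bayes update alone, take $K_n$ to be the identity. $\diamond$

## 3 Projection Particle Filtering on a Compact Exponential Family

**Definition 1** *Let $\nu$ be a $\sigma$-finite measure, and let $c$ be an $\mathbb R^p$-valued function such that no $v^Tc$ with $v\ne0$ is $\nu$-a.e. constant. Put*

$$p_\theta(dx)=\exp(\theta^Tc(x)-\Upsilon(\theta))\,\nu(dx),\qquad \Upsilon(\theta)=\log\int e^{\theta^Tc}d\nu .$$

*The family is $\mathcal S=\{p_\theta:\theta\in\Theta\}$, where $\Theta$ is compact and convex, has nonempty interior, and lies in the interior of $\{\Upsilon<\infty\}$.*

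The Fisher information $g=\nabla^2\Upsilon$ is bounded and uniformly positive definite on $\Theta$. For $\eta\in\mathbb R^p$, let $\theta(\eta)$ be the unique maximizer of $\theta^T\eta-\Upsilon(\theta)$ over $\Theta$. Let $\tilde K_n$ be the kernel used to simulate $K_n$.

**Algorithm 1** *Projection Particle Filtering [2].*

- *Step 1. Initialization.* Choose $\hat\theta_0\in\Theta$ independently of the system, and set $n=0$.
- *Step 2. Bayes' rule.* With $q_n=p_{\hat\theta_n}$, form $q_n^{Y_n}$.
- *Step 3. Resampling and diffusion.* Using fresh random numbers, draw $x^1,\dots,x^N$ independently from $q_n^{Y_n}\tilde K_n$.
- *Step 4. Maximum likelihood.* Set $\hat\eta_{n+1}=\frac1N\sum_ic(x^i)$ and $\hat\theta_{n+1}=\theta(\hat\eta_{n+1})$.
- *Step 5.* Increase $n$ by one and return to Step 2.

In [2] the maximization is written without a constraint, although the proof applies estimates valid on the compact set to $\hat\theta_n$. We make the constraint explicit. Our first two assumptions are as follows.

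**A 1** [Moments] *There are a function $w\ge1+|c|$ and constants $M\ge1$, $\beta\ge0$ such that, for all $\theta\in\Theta$, $n$ and $x$,*

$$p_\theta(w^4)\le M,\qquad E_{n,\delta_x}w^4(X_{n+1})\le Mw^4(x),$$

$$E_{n,\delta_x}\big[(\tilde K_n|c|^2)(x)\big]\le Mw^2(x),\qquad E_{n,\delta_x}\big|(\tilde K_nc-K_nc)(x)\big|\le\beta w(x).$$

The expectations in the second line matter only if the kernels depend on $Y_n$. For (2), suppose that the non-explosion and smoothness hypotheses of [2] hold uniformly in time and that the family has bounded moments of each order. Then (A1) holds for the second order weak scheme of Milstein [17] used in [2], with $\beta=O(h^2)$ and $w$ a multiple of $1+|x|^k$ for $k$ large enough.

**A 2** [Closeness] *For each $n$ there is $\theta_n^*\in\Theta$, a measurable function of $Y_{<n}$, such that $s_n=p_{\theta_n^*}$ satisfies $E\|\pi_n-s_n\|_w\le\epsilon$.*

The corresponding assumption in [2] bounds $E|\pi_n(u)-s_n(u)|$ for each $|u|\le w$. Ours takes the supremum over $u$ inside the expectation, and so uses a weighted total variation distance as in [4].

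Throughout, $C$ denotes a constant that depends only on $\mathcal S$, $M$ and, from Section 4 on, the numbers $\ell,\gamma$ in (A3) below. The constant $C_\kappa$ may also depend on $\kappa$. Define

$$\psi(t)=1-e^{-t},\qquad d(\theta,\theta')=\psi\big(D(p_\theta\|p_{\theta'})\big)^{1/2}.$$

**Fact 2** *For $\theta,\theta'\in\Theta$, both $d(\theta,\theta')$ and $D(p_\theta\|p_{\theta'})^{1/2}$ lie between $C^{-1}|\theta-\theta'|$ and $C|\theta-\theta'|$. Moreover,*

$$|\log(dp_\theta/dp_{\theta'})|\le C|\theta-\theta'|\,w,\qquad \|p_\theta-p_{\theta'}\|_{w^2}\le C|\theta-\theta'|.$$

*Proof:* The first claim follows from Taylor's formula for $\Upsilon$, the bounds on $g$, and compactness. The second holds because $\Upsilon$ is Lipschitz on $\Theta$. The third follows from the second, (A1), and $|a-a'|\le(a+a')|\log(a/a')|$. $\diamond$

**Fact 3** *Let $0\le G\le1$ be a function of the trajectory from time $n$ on and of independent random numbers. For all $\kappa>0$ and $\theta,\theta'\in\Theta$,*

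$$E_{n,p_{\theta'}}G\le\kappa\,d(\theta,\theta')+C_\kappa E_{n,p_\theta}G .$$

*Proof:* The likelihood ratio of the two laws is $e^Z$, where $Z=\log(dp_\theta/dp_{\theta'})(X_n)$. For $R>1$ we have $G\le Re^ZG+|Z|/\log R$. By Fact 2, $E_{n,p_{\theta'}}|Z|\le Cd(\theta,\theta')$. Now take $R$ large. $\diamond$

## 4 A Time-Uniform Error Bound

The remaining assumption concerns only the exact system.

**A 3** [Detectability] *There are an integer $\ell\ge1$ and $\gamma>0$ with the following property. For every $n$, $\theta\in\Theta$ and unit vector $v$, put $f=v^Tc(X_n)$ and $Y=(Y_n,\dots,Y_{n+\ell-1})$. Then, under $P_{n,p_\theta}$,*

$$E\big|E[f|Y]-Ef\big|+E\big|f-E[f|Y,X_{n+\ell}]\big|\ge\gamma.\tag{4}$$

The first term measures what the observations reveal about $f$. The second measures what the dynamics erase.

In the next two lemmas we fix $n<m\le n+\ell$ and $\theta,\theta'\in\Theta$. We write $q=p_\theta$, $s=p_{\theta'}$, $d=d(\theta,\theta')$, $E_q=E_{n,q}$, $E_s=E_{n,s}$, and

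$$Y=(Y_n,\dots,Y_{m-1}),\qquad\mu=\Phi_{n,m}(q),\qquad\sigma=\Phi_{n,m}(s),\qquad r=d\mu/d\sigma .$$

**Lemma 1** *We have $E_s\,\psi(D(\mu\|\sigma))^{1/2}\le d$. If (A3) holds and $m=n+\ell$, the right side can be replaced by $(1-2\gamma_1)d$, where $\gamma_1\in(0,1/2)$ depends only on $\mathcal S$ and $\gamma$.*

*Proof:* Define

$$Z=\log\frac{dq}{ds}(X_n),\qquad V=E_qZ=D(q\|s),$$

$$\Lambda=E_s[e^Z|Y,X_m],\qquad L=E_s[e^Z|Y],\qquad T=E_q[\log\Lambda|Y].$$

By Bayes' rule $r(X_m)=\Lambda/L$, so $D(\mu\|\sigma)=T-\log L$. Therefore

$$E_se^{-D(\mu\|\sigma)}=E_s[Le^{-T}]=E_qe^{-T}.$$

Let $\chi(t)=e^{-t}-1+t\ge0$. Since $E_q[\Lambda e^{-Z}]=E_s\Lambda=1$, we have $V-E_qT=E_q\chi(Z-\log\Lambda)$. Writing $e^{-T}=e^{-V}(1+V-T+\chi(T-V))$, we obtain the identity

$$E_s\psi(D(\mu\|\sigma))=d^2-e^{-V}\Gamma,\qquad \Gamma=E_q\chi(Z-\log\Lambda)+E_q\chi(T-V)\ge0.\tag{5}$$

Jensen's inequality gives the first claim.

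By (5), $\Gamma\le e^V\le C$. Since $\chi(t)\ge\frac13\min(t^2,|t|)$, it follows that

$$E_q|Z-\log\Lambda|+E_q|T-V|\le C\sqrt\Gamma .$$

Because $\Lambda$ is a function of $(Y,X_m)$, and by the definition of $T$,

$$E_q\big|Z-E_q[Z|Y,X_m]\big|\le2E_q|Z-\log\Lambda|,$$

$$E_q\big|E_q[Z|Y]-V\big|\le E_q|Z-\log\Lambda|+E_q|T-V|.$$

Up to an additive constant, $Z=(\theta-\theta')^Tc(X_n)$. If $m=n+\ell$, then (4) gives $\gamma|\theta-\theta'|\le C\sqrt\Gamma$. Hence $e^{-V}\Gamma\ge C^{-1}\gamma^2d^2$, with $C$ depending only on $\mathcal S$. The second claim follows from (5). $\diamond$

**Lemma 2** *Assume (A1), and let*

$$t_R=\mu(w1_{\{r>R\}})+\int_{\{w>R\}}w\,d|\mu-\sigma| .$$

*For each $\kappa>0$ there is $R$, with $\max(3,1/\kappa)\le R\le C_\kappa$ and independent of $n,m,\theta,\theta'$ and the past, such that $E_s[t_R\wedge1]\le\kappa d$.*

*Proof:* Put $U=(D(\mu\|\sigma)\,\mu(w^4))^{1/2}$ and $U'=(D(\sigma\|\mu)\,\sigma(w^4))^{1/2}$. The chain rule and data processing give $E_qD(\mu\|\sigma)\le D(q\|s)$. Also $E_q\mu(w^4)=E_qw^4(X_m)\le M^{\ell+1}$. By Cauchy–Schwarz, $E_qU\le Cd$. By symmetry, $E_sU'\le Cd$.

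On $\{r>R\}$ we have $r\log r-r+1\ge r(\log R-1)$. Hence $\mu(r>R)\le D(\mu\|\sigma)/(\log R-1)$, and the first term of $t_R$ is at most $(\log R-1)^{-1/2}U$.

For the second term, use $w1_{\{w>R\}}\le w^2/R$ and $|r-1|=|\sqrt r-1|(\sqrt r+1)$. The integral $\int(\sqrt r-1)^2d\sigma$ is bounded by each of the two relative entropies. By Cauchy–Schwarz this term is at most $(U+U')/R$.

Thus $t_R\le o_R(U+U')$, where $o_R=(\log R-1)^{-1/2}+R^{-1}$. Fact 3, applied to $(o_RU)\wedge1$ with $\kappa/2$, gives

$$E_s[t_R\wedge1]\le\kappa d/2+C_\kappa o_Rd .$$

Choose $R$ large. $\diamond$

The next lemma is a Pythagorean inequality that remains valid when $\sigma$ is only close to $\mathcal S$. It is essential that the first term on its right side has coefficient one.

**Lemma 3** *Let $\mu,\sigma$ be any probability measures with $\mu(w)$, $\sigma(w)$ and $D=D(\mu\|\sigma)$ finite, and let $r=d\mu/d\sigma$. Let $\theta'\in\Theta$, $\eta\in\mathbb R^p$, $\theta=\theta(\eta)$ and $R\ge1$. Put*

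$$\xi=R\|\sigma-p_{\theta'}\|_w+\mu(w1_{\{r>R\}})+|\eta-\mu(c)| .$$

*Then, for a constant $b\in(0,1]$ depending only on $\mathcal S$,*

$$\big(d(\theta,\theta')^2+b\|p_\theta-\mu\|^2\big)^{1/2}\le\psi(D)^{1/2}+C(\xi\wedge1).$$

*Proof:* Let $\phi=\log(dp_\theta/dp_{\theta'})$ and $V=p_\theta(\phi)$. By Fact 2, $|\theta-\theta'|\le C\sqrt V$ and $|\phi|\le C\sqrt V\,w$. Optimality of $\theta$ on the convex set $\Theta$ gives $(\theta-\theta')^T(p_\theta(c)-\eta)\le0$. Hence

$$V\le\mu(\phi)+C\sqrt V\,\xi.\tag{6}$$

Let $\omega=\sigma\wedge p_{\theta'}$ be the common part of the two measures, and write $\sigma=\omega+\omega_+$ and $p_{\theta'}=\omega+\omega_-$. Splitting according to whether $r\le R$, we get

$$\int w\,d\omega_-+\int wr\,d\omega_+\le\xi.\tag{7}$$

We integrate the following identity against $\omega$:

$$r\phi=[r\log r-r+1]+[e^\phi-1]-[r\log(re^{-\phi})-r+e^\phi].$$

The first bracket is nonnegative and $\omega\le\sigma$, so it contributes at most $D$. The second has integral zero under $p_{\theta'}$, so it contributes $\int(1-e^\phi)d\omega_-\le\int|\phi|d\omega_-$. The third bracket is at least $(\sqrt r-e^{\phi/2})^2$, whose $\omega$-integral we call $H^2$.

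Adding $\int r\phi\,d\omega_+$ and using (6) and (7), we find $V+H^2\le D+C\sqrt V\,\xi$. Therefore

$$(V+H^2)^{1/2}\le\sqrt D+C\xi.\tag{8}$$

By Cauchy–Schwarz, $\int|r-e^\phi|d\omega\le2H$. Both $\mu=r\omega+r\omega_+$ and $p_\theta=e^\phi\omega+e^\phi\omega_-$ have mass one, so $\int e^\phi d\omega_-\le\int r\,d\omega_++2H$. By (7), $\|p_\theta-\mu\|\le4H+2\xi$. Together with (8), this gives

$$\big(V+\tfrac1{16}\|p_\theta-\mu\|^2\big)^{1/2}\le\sqrt D+C\xi .$$

Apply the function $t\mapsto\psi(t^2)^{1/2}$, which is increasing, 1-Lipschitz and bounded by one. Finally, $V$ is bounded, and $\psi(V+t)\ge\psi(V)+e^{-V-1}t$ for $0\le t\le1$. $\diamond$

We now turn to the algorithm. Its global error and the displacement caused by one projection are measured by

$$e_n=E\,d(\hat\theta_n,\theta_n^*),\qquad j_n=E\|q_{n+1}-\Phi_{n,n+1}(q_n)\|.$$

Put $\bar\epsilon=\epsilon+\beta+N^{-1/2}$.

**Lemma 4** *Assume (A1)–(A3). For all $\kappa>0$ and $n\ge0$,*

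$$(e_{n+1}^2+bj_n^2)^{1/2}\le(1+\kappa)e_n+C_\kappa\bar\epsilon,\tag{9}$$

$$e_{n+\ell}\le(1-2\gamma_1)e_n+\kappa\sum_{k=n}^{n+\ell}e_k+C_\kappa\Big(\epsilon+\sum_{k=n}^{n+\ell-1}j_k\Big).\tag{10}$$

*Proof:* Since $\kappa$ is arbitrary, it suffices to prove these with $C\kappa$ in place of $\kappa$.

Let $\mathcal F_n$ be generated by $Y_{<n}$, $\hat\theta_0$, and the random numbers used to compute $\hat\theta_1,\dots,\hat\theta_n$. Given $\mathcal F_n$, the system continues with law $P_{n,\pi_n}$. By (A2), any function $0\le G\le1$ of the observations and the random numbers satisfies

$$EG\le E[E_{n,s_n}G]+\epsilon,\tag{11}$$

where $\mathcal F_n$-measurable quantities are held fixed in the inner expectation.

Let $m$ be $n+1$ or $n+\ell$, and take $\mu=\Phi_{n,m}(q_n)$ and $\sigma=\Phi_{n,m}(s_n)$. The finiteness conditions of Lemma 3 hold almost surely, by the first paragraph of the proof of Lemma 2. Take $R$ from Lemma 2. By (11) and Lemmas 1 and 2,

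$$E\,\psi(D(\mu\|\sigma))^{1/2}\le a\,e_n+\epsilon,\qquad E[t_R\wedge1]\le\kappa e_n+\epsilon.\tag{12}$$

Here we may always take $a=1$, and we may take $a=1-2\gamma_1$ if $m=n+\ell$.

If $\|\pi_m-s_m\|_w<1$, then $\pi_m(w)\le M+1$. Hence

$$\|\sigma-s_m\|_w\wedge1\le\|\pi_m-s_m\|_w+(\|\sigma-\pi_m\|_w\wedge1)1_{\{\pi_m(w)\le M+1\}} .$$

Since $\pi_m=\Phi_{n,m}(\pi_n)$, it follows from (11), Fact 1, (A1) and (A2) that

$$E[\|\sigma-s_m\|_w\wedge1]\le C\epsilon.\tag{13}$$

Apply Lemma 3 with $\theta'=\theta_m^*$. For any random $\eta$ with $\theta(\eta)=\hat\theta_m$, (12) and (13) yield

$$E\big(d(\hat\theta_m,\theta_m^*)^2+b\|q_m-\mu\|^2\big)^{1/2}\le(a+C\kappa)e_n+C_\kappa\epsilon+C\,E[|\eta-\mu(c)|\wedge1].\tag{14}$$

To prove (9), take $m=n+1$ and $\eta=\hat\eta_{n+1}$. Under $P_{n,q_n}$ the conditional law of $X_n$ given $Y_n$ is $q_n^{Y_n}$. Bounding bias and variance by (A1), we get

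$$E_{n,q_n}|\hat\eta_{n+1}-\mu(c)|\le\beta q_n(w)+\big(Mq_n(w^2)/N\big)^{1/2}\le M(\beta+N^{-1/2}).$$

By (11) and Fact 3, the last expectation in (14) is at most $\kappa e_n+C_\kappa\bar\epsilon$. By convexity of the Euclidean norm, the left side of (14) is at least $(e_{n+1}^2+bj_n^2)^{1/2}$. This proves (9).

To prove (10), take $m=n+\ell$ and $\eta=q_m(c)$, for which $\theta(\eta)=\hat\theta_m$. Splitting according to whether $w\le R$ gives

$$|\eta-\mu(c)|\le R\|q_m-\mu\|+R^{-1}\|q_m-s_m\|_{w^2}+\|s_m-\sigma\|_w+t_R .$$

By Fact 2, (12), (13) and $R\ge1/\kappa$,

$$E[|\eta-\mu(c)|\wedge1]\le R\,E\|q_m-\mu\|+C\kappa(e_n+e_m)+C\epsilon.\tag{15}$$

Next we use the telescoping sum

$$q_m-\mu=\sum_{k=n}^{m-1}\Big[\Phi_{k+1,m}(q_{k+1})-\Phi_{k+1,m}\big(\Phi_{k,k+1}(q_k)\big)\Big].$$

Both arguments of $\Phi_{k+1,m}$ are $\mathcal F_{k+1}$-measurable. To half the norm of the $k$th term we apply (11) at time $k+1$, then Fact 3 with $\kappa/R$ in place of $\kappa$, and then Fact 1. The result is

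$$E\|q_m-\mu\|\le\sum_{k=n}^{m-1}\Big(2\epsilon+\frac{2\kappa}{R}e_{k+1}+C_\kappa j_k\Big).$$

Substituting this in (15), and then in (14), proves (10). $\diamond$

We can now state the main result.

**Theorem 1** *Assume (A1), (A2) and (A3), and let $\delta=E|\hat\theta_0-\theta_0^*|$. There are $C<\infty$ and $\rho\in(0,1)$, depending only on $\mathcal S$, $M$, $\ell$ and $\gamma$, such that for all $n\ge0$ and $N\ge1$, Algorithm 1 satisfies*

$$E|\hat\theta_n-\theta_n^*|+E\|q_n-\pi_n\|_w+E\|q_n^{Y_n}-\pi_n^{Y_n}\|\le C\big(\rho^n\delta+\epsilon+\beta+N^{-1/2}\big).\tag{16}$$

*Proof:* Fix $\kappa=\gamma_1/(\ell+1)$ in (10), and let $A\ge1$ be the corresponding constant $C_\kappa$. We use (9) with a second parameter $\kappa'$, chosen below. Fix $n$ and put

$$u_i=\Big(e_{n+i}^2+b\sum_{k=n}^{n+i-1}j_k^2\Big)^{1/2}.$$

By (9) and the triangle inequality, $u_{i+1}\le(1+\kappa')u_i+C_{\kappa'}\bar\epsilon$. Therefore

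$$u_i\le z:=(1+\kappa')^\ell(e_n+\ell C_{\kappa'}\bar\epsilon),\qquad0\le i\le\ell.\tag{17}$$

Let $J=\sum_{k=n}^{n+\ell-1}j_k$. From (10) and (17) we have the two bounds

$$e_{n+\ell}\le(1-\gamma_1)z+AJ+A\epsilon,\qquad e_{n+\ell}^2\le z^2-bJ^2/\ell .$$

Use the first if $J\le\gamma_1z/(2A)$, and the second otherwise. In both cases $e_{n+\ell}\le\rho_1z+A\epsilon$, where

$$\rho_1=\max\Big\{1-\frac{\gamma_1}2,\ \Big(1-\frac{b\gamma_1^2}{4A^2\ell}\Big)^{1/2}\Big\}<1 .$$

The number $\rho_1$ does not depend on $\kappa'$. We can thus choose $\kappa'$ so that $\rho_2=\rho_1(1+\kappa')^\ell<1$. Then

$$e_{n+\ell}\le\rho_2e_n+C\bar\epsilon\qquad\text{for every }n .$$

Iterating, and using (17) between multiples of $\ell$, we get $e_n\le C(\rho^ne_0+\bar\epsilon)$ with $\rho=\rho_2^{1/\ell}$. Fact 2 gives the bound on the first term of (16). The second term is then bounded by Fact 2 and (A2), and the third by Fact 1. $\diamond$

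Three remarks are in order.

- The power of $\epsilon$ cannot be raised. Indeed $q_n\in\mathcal S$, so its error is at least the distance from $\pi_n$ to $\mathcal S$.
- Unbounded test functions are also covered after the update, under a growth condition. Suppose that $\varphi\ge0$ satisfies $\varphi(x)+\int\Psi_n(y|x)p_\theta^y(\varphi)dy\le M'w(x)$ for all $\theta\in\Theta$. Then (3) gives $E\|q_n^{Y_n}-\pi_n^{Y_n}\|_\varphi\le M'E\|q_n-\pi_n\|_w$.
- A conjugate likelihood shifts $\hat\theta_n$ and $\theta_n^*$ by the same vector. With $\epsilon=0$, (16) is then a time-uniform version of Theorem 3 of [2].

## 5 Necessity of Detectability for Time Invariant Systems

In this section the system is time invariant and satisfies (A1). We write $P_\theta=P_{0,p_\theta}$, with expectation $E_\theta$, and $\pi_n^\theta=\Phi_{0,n}(p_\theta)$.

**Definition 2** *A pair $(\theta,v)$, with $\theta\in\Theta$ and $|v|=1$, is a hidden invariant if $f=v^Tc(X_0)$ has the following two properties for every $n\ge1$, $P_\theta$-almost surely: $f$ is a function of $(Y_{<n},X_n)$, and $E_\theta[f|Y_{<n}]=E_\theta f$.*

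A constant bias that is independent of the rest of the state and never enters the observations is the typical example.

**Theorem 2** *(a) Assumption (A3) holds if and only if there is no hidden invariant.*

*(b) If $(\theta,v)$ is a hidden invariant, there is $\theta'\in\Theta$ such that $\liminf_nE_\theta\|\pi_n^\theta-\pi_n^{\theta'}\|>0$. Moreover, there is $\epsilon_0>0$ such that, for all large $n$, every probability measure $\tilde\pi_n$ computed from $Y_{<n}$ and independent random numbers satisfies*

$$\max\big\{E_\theta\|\tilde\pi_n-\pi_n^\theta\|,\ E_{\theta'}\|\tilde\pi_n-\pi_n^{\theta'}\|\big\}\ge\epsilon_0 .$$

*Proof:* (a) Let $\Delta_\ell(\theta,v)$ be the left side of (4) with $n=0$. We first show that it is continuous. Clipping $f$ to $[-R,R]$ changes it by at most $4M/R$. For $|f|\le R$ and any $\sigma$-field $\mathcal G$, the argument of Fact 1 gives

$$E_\theta\big|E_\theta[f|\mathcal G]-E_{\theta'}[f|\mathcal G]\big|\le2R\|p_\theta-p_{\theta'}\|.$$

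Thus $\Delta_\ell$ is continuous in $\theta$. It is also Lipschitz in $v$, uniformly in $\theta$.

The compact sets $\{\Delta_\ell=0\}$ decrease with $\ell$. For the first term of (4) this is the tower property. For the second it follows from the Markov property, which gives $E_\theta[f|Y_{<\ell},X_\ell]=E_\theta[f|Y_{<\ell+1},X_\ell,X_{\ell+1}]$. The intersection of these sets is the set of hidden invariants. It is empty exactly when one of the sets is empty, that is, when $\min\Delta_\ell>0$ for some $\ell$.

(b) Since $\Theta$ has interior points and $v^Tgv>0$, there is $\theta'\in\Theta$ with $E_{\theta'}f\ne E_\theta f$. The laws $P_\theta$ and $P_{\theta'}$ are equivalent. Let $\mathcal Y$ be generated by all the observations.

If the conditional laws of $f$ given $\mathcal Y$ agreed almost surely under $P_\theta$ and $P_{\theta'}$, we would have $E_{\theta'}[f|\mathcal Y]=E_\theta f$. This contradicts the choice of $\theta'$. Hence, for some rational $t$,

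$$4a:=E_\theta\big|P_\theta(f\le t|\mathcal Y)-P_{\theta'}(f\le t|\mathcal Y)\big|>0 .$$

Because $f$ is a function of $(Y_{<n},X_n)$,

$$\|\pi_n^\theta-\pi_n^{\theta'}\|\ge\big|P_\theta(f\le t|Y_{<n})-P_{\theta'}(f\le t|Y_{<n})\big| .$$

By martingale convergence, $E_\theta\|\pi_n^\theta-\pi_n^{\theta'}\|\ge3a$ for large $n$. On the other hand, the triangle inequality and Fact 3 give

$$E_\theta\|\pi_n^\theta-\pi_n^{\theta'}\|\le E_\theta\|\tilde\pi_n-\pi_n^\theta\|+2\kappa+C_\kappa E_{\theta'}\|\tilde\pi_n-\pi_n^{\theta'}\|.\tag{18}$$

Take $\kappa=a$. $\diamond$

Call the family *exact* if, for almost every $y$ and all $\theta\in\Theta$, we have $p_\theta^yK=p_{F(\theta,y)}$ for some $F(\theta,y)\in\Theta$.

**Corollary 1** *Suppose the family is exact and $\tilde K=K$. The following are equivalent.*

1. *Assumption (A3) holds.*
2. *There are $C$ and $\rho\in(0,1)$ such that $E_\theta\|q_n-\pi_n^\theta\|\le C(\rho^n|\hat\theta_0-\theta|+N^{-1/2})$ for all $n$, $N$ and all deterministic $\theta,\hat\theta_0\in\Theta$.*
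3. *$E_\theta\|\pi_n^\theta-\pi_n^{\theta'}\|\to0$ for all $\theta,\theta'\in\Theta$.*

*Proof:* Theorem 1 with $\epsilon=\beta=0$ shows that 1 implies 2. To see that 2 implies 3, use (18) with $\tilde\pi_n=q_n$, and let $n\to\infty$, then $N\to\infty$, then $\kappa\to0$. Theorem 2 shows that 3 implies 1. $\diamond$

A hidden invariant is an obstruction even when the initial distribution is known.

**Theorem 3** *Suppose the family is exact, $\tilde K=K$, and $(\theta,v)$ is a hidden invariant. Write $\pi_n^\theta=p_{\theta_n}$, and suppose that all $\theta_n$, $n\ge0$, are almost surely interior to $\Theta$. If $\hat\theta_0=\theta$, then*

$$\liminf_{n\to\infty}\ \liminf_{N\to\infty}\ \sqrt{N/n}\;E_\theta|\hat\theta_n-\theta_n|>0 .$$

*Proof:* For almost every $y$, the integral $\int\Psi(y|x)w(x)e^{\vartheta^Tc(x)}\nu(dx)$ is finite for a dense set of $\vartheta\in\Theta$. By convexity it is finite in the interior of $\Theta$. Hence $F(\vartheta,y)=(\nabla\Upsilon)^{-1}(p_\vartheta^yKc)$ is smooth in $\vartheta$ there.

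Fix the observations, and let $A_{k,n}=\partial\theta_n/\partial\theta_k$. We apply the Lindeberg central limit theorem and the delta method at each step, conditionally on the earlier steps. This shows that $\sqrt N(\hat\theta_n-\theta_n)$ converges in law to a centered Gaussian vector with covariance

$$\Sigma_n=\sum_{k=1}^nA_{k,n}\,g(\theta_k)^{-1}A_{k,n}^T .$$

Put $v_k=A_{0,k}v$. By Bayes' rule,

$$\frac{d\pi_k^{\theta+tv}}{d\pi_k^\theta}(X_k)=\frac{E_\theta[e^{tf}|Y_{<k},X_k]}{E_\theta[e^{tf}|Y_{<k}]} .$$

Differentiating at $t=0$ and using Definition 2, we get $v_k^T(c(X_k)-p_{\theta_k}(c))=f-E_\theta f$. Therefore

$$S_k:=v_k^Tg(\theta_k)v_k=E_\theta[(f-E_\theta f)^2|Y_{<k}].$$

This martingale is positive because $\Psi>0$, and its limit $S_\infty$ has positive mean. By Cauchy–Schwarz, $g(\theta_k)^{-1}\ge v_kv_k^T/S_k$. Since $A_{k,n}v_k=v_n$,

$$\operatorname{tr}\Sigma_n\ge|v_n|^2\sum_{k=1}^nS_k^{-1}\ge C^{-1}S_n\sum_{k=1}^nS_k^{-1}.$$

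On $\{S_\infty>0\}$ the right side is asymptotic to $n/C$. A centered Gaussian vector in $\mathbb R^p$ with covariance $\Sigma$ has expected norm at least $C^{-1}(\operatorname{tr}\Sigma)^{1/2}$. Fatou's lemma, first in $N$ and then in $n$, completes the proof. $\diamond$

## 6 Applications to Diffusions and to Filtering in a Moving Frame

Assumption (A3) can often be checked without computing the filter.

**Proposition 1** *Assume (A1). Then (A3) holds in each of the following cases.*

*(a) For every $t>0$ there are a set $B$ with $\sup_{\theta\in\Theta}p_\theta(B^c)\le t$ and a number $\alpha\in(0,1]$ such that $K_n(x,\cdot)\ge\alpha\zeta_n$ for all $x\in B$ and all $n$. The probability measures $\zeta_n$ may depend on $Y_{<n+1}$. In this case $\ell=1$, and $\gamma$ does not depend on the likelihoods.*

*(b) The system is time invariant, $K(x,\cdot)\ll\nu$ for all $x$, and the level sets of each $v^Tc$, $v\ne0$, are $\nu$-null.*

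*(c) The system is time invariant and $E_\theta\|\pi_n^\theta-\pi_n^{\theta'}\|\to0$ for all $\theta,\theta'\in\Theta$, at any rate.*

*Proof:* (a) Let $I_1$ and $I_2$ be the two terms of (4), with $\ell=1$. By compactness, $E|f-Ef|\ge m_0>0$ uniformly in $\theta$ and $v$. Write $E[f|Y,X_{n+1}]=\phi(Y,X_{n+1})$, and let a subscript $R$ denote clipping to $[-R,R]$. Put $a(Y)=\int\phi_R(Y,x')\zeta_n(dx')$. The minorization and Jensen's inequality give

$$I_2\ge\alpha E\big[1_B(X_n)|f_R-a(Y)|\big].$$

Hence

$$m_0\le I_1+2E|f-a(Y)|\le I_1+2I_2/\alpha+2M/R+4Rt .$$

Choose $R$, and then $t$, so that the last two terms add up to at most $m_0/2$. Then (4) holds with $\gamma=\alpha m_0/4$.

(b) The law of $(X_0,Y_0,X_1)$ is absolutely continuous with respect to $\nu\otimes dy\otimes\nu$. By Fubini's theorem, each event $\{v^Tc(X_0)=\phi(Y_0,X_1)\}$ is null. So there is no hidden invariant, and Theorem 2(a) applies.

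(c) This follows from the two parts of Theorem 2. $\diamond$

Case (b) covers every time invariant system (2) that has transition densities, when $\nu$ is Lebesgue measure and $c$ is polynomial. For these systems (A1) and (A2) alone imply (16).

In navigation the position is unbounded, and one estimates its deviation from a nominal path. The parameter set then needs to be compact only in this moving frame. Consider

$$z_{n+1}=\mathbf f(z_n)+\mathbf w_n,\qquad Y_n=\mathbf h_n(z_n)+\mathbf v_n,$$

where $\mathbf f$ and $\mathbf h_n$ are $L$-Lipschitz and the noises are independent, centered, nondegenerate Gaussian vectors. Suppose that $\mathbf w_n$ has a fixed covariance $\Sigma$ and that $E|\mathbf v_n|^2\le L$. Let the nominal path $\bar z_n$ be any function of $Y_{<n}$ with

$$|\bar z_{n+1}-\mathbf f(\bar z_n)|\le L|Y_n-\mathbf h_n(\bar z_n)| .$$

Take $X_n=z_n-\bar z_n$, a compact Gaussian family, $\tilde K_n=K_n$, and $w$ a multiple of $1+|x|^2$. Since

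$$|X_{n+1}|\le(L+L^2)|X_n|+L|\mathbf v_n|+|\mathbf w_n|,$$

(A1) holds with $\beta=0$. For $|x|\le R$, the measure $K_n(x,\cdot)$ is Gaussian with covariance $\Sigma$ and mean within $LR$ of $\mathbf f(\bar z_n)-\bar z_{n+1}$. It therefore dominates a fixed multiple of the uniform law on the unit ball around that point, and Proposition 1(a) applies.

Whenever (A2) holds, we thus have (16) with constants depending only on $L$, $\Sigma$ and $\Theta$. The dynamics may be unstable, and the set of sensors may change with time.

The number $\epsilon$ can be arbitrarily small while these constants stay fixed. For example, let $\mathbf h_n(z)=z$, let $\mathbf v_n$ have covariance $t^2I$ with $t$ small, and take $\bar z_{n+1}=\mathbf f(Y_n)$. Suppose that $\pi_0=\mathcal N(0,\Sigma)\in\mathcal S$. Then $\pi_{n+1}$ is a mixture of translates of $\mathcal N(0,\Sigma)$ by vectors of length at most $L|\mathbf v_n|$, and (A2) holds with $\epsilon=O(t)$.

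## 7 Concluding Remarks

Under moment bounds and detectability, the projection particle filter is, for all time and up to a constant, as accurate as its compact family allows, apart from a decaying initial error and the errors of sampling and integration. For time invariant systems the only obstruction is a hidden invariant.

The bounds are averages over observations generated by the model, and the constants have not been optimized in the dimension or in the size of $\Theta$. Closeness to the family remains an assumption, which we have not verified for the INS/GPS model of [2]. Unconstrained maximum likelihood on a noncompact parameter set is not covered.

## References

[1] D. Brigo, B. Hanzon, and F. Le Gland. Approximate Nonlinear Filtering by Projection on Exponential Manifolds of Densities. *Bernoulli*, 5(3):495–534, 1999.

[2] B. Azimi-Sadjadi and P.S. Krishnaprasad. Approximate Nonlinear Filtering and its Application in Navigation. *Automatica*, 41:945–956, 2005. Theorem numbers refer to the version of March 2002.

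[3] J.H. Kotecha and P.M. Djurić. Gaussian Particle Filtering. *IEEE Trans. on Signal Processing*, 51(10):2592–2601, 2003.

[4] J.A. Carrillo, F. Hoffmann, A.M. Stuart, and U. Vaes. The Mean Field Ensemble Kalman Filter: Near-Gaussian Setting. arXiv:2212.13239.

[5] E. Calvello, P. Monmarché, A.M. Stuart, and U. Vaes. Accuracy of the Ensemble Kalman Filter in the Near-Linear Setting. arXiv:2409.09800.

[6] X. Boyen and D. Koller. Tractable Inference for Complex Stochastic Processes. *Proceedings of the 14th Conference on Uncertainty in Artificial Intelligence*, pages 33–42, 1998.

[7] F. Le Gland and N. Oudjane. Stability and Uniform Approximation of Nonlinear Filters Using the Hilbert Metric and Application to Particle Filters. *Annals of Applied Probability*, 14(1):144–187, 2004.

[8] S.N. Cohen and E. Fausti. Exponential Contractions and Robustness for Approximate Wonham Filters. arXiv:2305.02256.

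[9] P. Del Moral and M. Gerber. A Perturbation Theory for Feynman–Kac Models and Their Particle Interpretations. arXiv:2610.21587.

[10] P. Del Moral, M. Gerber, and A. Jasra. A Lyapunov Approach to Uniform-in-Time Estimates for Feynman–Kac Particle Models. arXiv:2612.36283.

[11] J.M.C. Clark, D.L. Ocone, and C. Coumarbatch. Relative Entropy and Error Bounds for Filtering of Markov Processes. *Mathematics of Control, Signals, and Systems*, 12:346–360, 1999.

[12] I. Csiszár and F. Matúš. Information Projections Revisited. *IEEE Trans. on Information Theory*, 49(6):1474–1490, 2003.

[13] J. Bretagnolle and C. Huber. Estimation des densités: risque minimax. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 47:119–137, 1979.

[14] I. Halperin. The Product of Projection Operators. *Acta Scientiarum Mathematicarum (Szeged)*, 23:96–99, 1962.

[15] R. van Handel. Observability and Nonlinear Filtering. *Probability Theory and Related Fields*, 145:35–74, 2009.

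[16] C. McDonald and S. Yüksel. Exponential Filter Stability via Dobrushin's Coefficient. arXiv:1910.08463.

[17] G.N. Milstein. *Numerical Integration of Stochastic Differential Equations*. Kluwer Academic Publishers, 1995.
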